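# THE VALUE FUNCTION OF A MIXED INTEGER PROGRAM: ATTAINING THE GAP

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the gap between a rational mixed-integer program and its linear relaxation is at most $\delta$ for all admissible right-hand sides at which the relaxation is feasible, and that this remains true when integer columns are deleted. We prove that a solution within $O(\delta\log^2 m)$ of the linear programming value can then be found in randomized polynomial time, where $m$ is the number of equations. The algorithm is not told $\delta$, and the least such $\delta$ is NP-hard to approximate.

The proof rests on a rounding theorem for arbitrary 0-1 polytopes and convex error sets $K\ni 0$, which need be neither symmetric nor bounded. If the section of $K$ parallel to each face has at least the volume of that face, then every point of a $k$-dimensional face can be rounded to a vertex with error in $O(\log^2 k)K$. The rounding is efficient when $K$ is a rational polyhedron and one can optimize efficiently over the polytope.

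Key words:

1) Integer programming
2) Value function
3) Rounding
4) Discrepancy
5) Convex geometry

---

Let $G(b)$ denote the optimal value of

$$\text{(MIP)}\qquad \inf\ cx+dy\quad\text{subject to}\quad Ax+By=b,\quad x,y\ge 0,\quad x\text{ integer},$$

with $m$ equations, $r$ integer variables and $s$ continuous variables. Let $L(b)$ be the value of its linear relaxation (LP). An inconsistent program has value $+\infty$.

Blair and Jeroslow [4, Corollary 1.3] proved that $G(b)-L(b)$ is bounded over all feasible $b$. Later work estimates this bound by subdeterminants [6], and computes it for pure-integer programs in fixed dimension [10], [13]. Such a bound says that a solution of value close to $L(b)$ exists. We ask whether one can be found, with the accuracy that the given program actually admits.

For $T\subseteq\{1,\dots,r\}$, let $G_T$ and $L_T$ be the value functions after the integer columns outside $T$ are deleted. Call $b$ *admissible* if it lies in $\Gamma=A\mathbb Z^r+B\mathbb R^s$. Put

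$$\delta^*=\sup\{G_T(b)-L_T(b)\mid T\subseteq\{1,\dots,r\},\ b\in\Gamma,\ L_T(b)<\infty\}.\tag{1}$$

By [4], $\delta^*$ is finite exactly when each of these programs is feasible at every admissible $b$ where its relaxation is. This holds, for instance, under complete recourse, i.e., when the columns of $B$ positively span $\mathbb R^m$.

We show that a finite $\delta^*$ can be attained up to a factor $O(\log^2 m)$, and up to $O(\log m)$ if $B$ has rank $m$ (Theorem 2.2). A similar result holds for the Lagrangean gap of a tractable 0-1 problem with linear side constraints (Theorem 2.3). That gap, and $\delta^*$ when $B$ has rank $m$, are determined up to the same factors by a formula in volumes (Corollary 2.4). All of this follows from the rounding theorem stated in the abstract (Theorem 1.5).

The closest earlier results come from discrepancy theory. Bansal [3] found colorings of set systems within a logarithmic factor of the hereditary discrepancy. Dadush, Nikolov, Talwar and Tomczak-Jaegermann [8] extended this to every norm, and showed that Banaszczyk's volume lower bound [2] is tight to the same factor. Their theorem corresponds to the case of Theorem 1.5 in which the polytope is a cube and $K$ is symmetric.

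The error sets of mixed-integer programs are not symmetric, and symmetrizing them can lose a factor proportional to $r$ (see the Example in Section 2). The partial coloring methods of Rothvoss [17] and of Eldan and Singh [11] need symmetry. A second theorem in [11] drops it, but its output may leave the cube, so it cannot be iterated. The nonsymmetric results of [7] assume Gaussian measure at least $1/2$. Rounding within faces, with nonsymmetric error sets, is studied in [19] and [5], where a rounding algorithm is assumed and cost guarantees are added to it. We know of no earlier theorem that derives such an algorithm from the mere existence of roundings for general nonsymmetric $K$, even on the cube.

We take the use of a random linear objective from [11], and the use of volumes from [2], [8]. The optimality argument in Lemma 1.3(1) is akin to one in [19].

Our standing assumption, as in [4], is:

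(SA) The data $A,B,c,d$ are rational, and $G(0)=0$.

It implies that $L$ never takes the value $-\infty$. The letter $C$ denotes absolute constants.

## Section 1: Volumes and Rounding

In this section $Q\subseteq\mathbb R^r$ is a polytope with 0-1 vertices, and $K\subseteq\mathbb R^r$ is a convex set containing $0$. For a nonempty face $F$ of $Q$, let $V_F$ be the linear space parallel to $F$, and put $K_F=K\cap V_F$. Our hypothesis is

$$\text{(V)}\qquad \operatorname{vol}(K_F)\ge\operatorname{vol}(F)\quad\text{for every face }F\text{ of positive dimension.}$$

Until Theorem 1.5, we assume that $K$ is a rational polyhedron satisfying (V).

The proof has two ideas. First, we optimize a random objective $g$, and then optimize $-g$ on the face that was reached. On the final face, $K$ is thin in both directions $\pm g$, which removes the need for symmetry. Second, (V) makes such thinness unlikely for any fixed face of large dimension and volume. There are too many faces for a union bound, so we weigh them by their normal cones.

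We normalize volume on $V_F$ so that the lattice $\Lambda_F=\mathbb Z^r\cap V_F$ has determinant one. The dual space $V_F^*$ is normalized by the dual lattice $\Lambda_F^*$. For a face $E$ of $F$, write $g|E$ for the restriction of $g\in V_F^*$ to $V_E$. The kernel $E^\perp$ of this restriction is normalized by $\Lambda_F^*\cap E^\perp$. Restriction maps $\Lambda_F^*$ onto $\Lambda_E^*$, so Fubini's theorem holds with no extra factor. A zero-dimensional space has volume one.

Let $N_E\subseteq E^\perp$ be the normal cone of $F$ at $E$. For $S\subseteq V_F$, let $S^\circ=\{g\in V_F^*\mid g(w)\le1\text{ for all }w\in S\}$. With $k=\dim F$, put

$$[F]=k!\operatorname{vol}(F),\qquad D_F=F-F,\qquad P_F=D_F^\circ,\qquad Z_F=K_F^\circ\cap(-K_F^\circ).$$

For an origin-symmetric convex body $D$ of dimension $k$,

$$\pi^k/k!\ \le\ \operatorname{vol}(D)\operatorname{vol}(D^\circ)\ \le\ (2\pi)^k/k!.\tag{2}$$

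The left side is Kuperberg's form of the Bourgain–Milman inequality [14]. The right side follows from the Blaschke–Santaló inequality [18]. The Rogers–Shephard inequality [18] gives $\operatorname{vol}(D_F)\le4^k\operatorname{vol}(F)$. Hence

$$\operatorname{vol}(P_F)\ge(\pi/4)^k/[F],\qquad \operatorname{vol}(Z_F)\le(2\pi)^k/[F].\tag{3}$$

For the second bound, note that $Z_F$ is the polar of $\operatorname{conv}(K_F\cup-K_F)$, whose volume is at least $\operatorname{vol}(F)$ by (V). If that set is unbounded, $Z_F$ has volume zero.

**Lemma 1.1:** Let $F$ be a face of dimension $k\ge1$. For a face $E$ of $F$, put $j(E)=k-\dim E$.

(1) $1\le[E]\le[F]\le k!$.

(2) Every fiber of the map $g\mapsto g|E$ on $P_F$ has volume at most $2^{j(E)}$.

(3) Summing over all faces $E$ of $F$,

$$\sum_E(2k^3)^{-j(E)}\,[E]\operatorname{vol}(N_E\cap P_F)\le e\,[F].\tag{4}$$

**Proof:**

(1) A face contains a pyramid of lattice height at least one over each of its facets. So $[\cdot]$ is monotone, and it equals one at vertices. A coordinate that is not constant on $F$ lies in $(0,1)$ on the relative interior of $F$. Thus no two relative interior points differ by a nonzero integer vector, and $\operatorname{vol}(F)\le1$.

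(2) Choose $j=j(E)$ differences $w_1,\dots,w_j$ of vertices of $F$ that are independent modulo $V_E$. On $E^\perp$, the map $g\mapsto(g(w_i))_i$ sends the lattice injectively into $\mathbb Z^j$, so it does not decrease volume. It sends each fiber into $[-1,1]^j$.

(3) By John's theorem, $V_F$ has a Euclidean structure whose unit ball $U$ satisfies $U\subseteq D_F\subseteq\sqrt k\,U$. Identify $V_F^*$ with $V_F$, so that $P_F\subseteq U$. Write $|\cdot|$ for Euclidean volume in the appropriate dimension.

If $z$ is the centroid of $F$, then $z-F\subseteq k(F-z)$, and so $U\subseteq(k+1)(F-z)$. Put $\eta=1/(k(k+1))$. As in the proof of Steiner's formula, the sets $\operatorname{relint}E+(N_E\cap\eta U)$ are disjoint. They lie in $F+\eta U\subseteq z+(1+1/k)(F-z)$. Therefore

$$\sum_E\eta^{j(E)}|E|\,|N_E\cap P_F|\le e\,|F|.\tag{5}$$

Let $\Delta_E=\det\Lambda_F/\det\Lambda_E$, the determinant of the orthogonal projection of $\Lambda_F$ along $V_E$. The vectors $w_i$ of part (2) have length at most $\sqrt k$, so $\Delta_E\le k^{j(E)/2}$. The lattice $\Lambda_F^*\cap E^\perp$ is dual to this projection and has determinant $1/\Delta_E$. Thus

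$$\frac{\operatorname{vol}(E)\operatorname{vol}(N_E\cap P_F)}{\operatorname{vol}(F)}=\Delta_E^2\,\frac{|E|\,|N_E\cap P_F|}{|F|}.$$

Since $\eta/k\ge(2k^3)^{-1}$ and $[E]/[F]\le\operatorname{vol}(E)/\operatorname{vol}(F)$, (5) gives (4).

Q.E.D.

Call a pair $(F,u)$ *deep* if $F=\{u\}$, or if $k=\dim F\ge1$ and

$$u+(8k^5)^{-1}D_F\subseteq F.\tag{6}$$

**Lemma 1.2:** A deterministic procedure assigns to each $u\in Q$ a deep pair $(F',u')$ such that $F'$ lies in the smallest face containing $u$, and $u'-u\in2K$.

**Proof:** Let $F$ be the smallest face containing $u$. We may assume $k=\dim F\ge1$.

By (V) applied to edges, $K_F\cap D_F$ contains $w/2$ or $-w/2$ for each edge vector $w$ of $F$. In particular it spans $V_F$. Choose $w_1,\dots,w_k\in K_F\cap D_F$ so that every point of this set is a linear combination of them with coefficients in $[-2,2]$. Such a barycentric spanner is found by polynomially many linear optimizations over the set [1].

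The graph of a $k$-dimensional 0-1 polytope has diameter at most $k$ [16]. Hence

$$D_F\subseteq\Big\{\sum\alpha_iw_i\ \Big|\ |\alpha_i|\le4k\Big\}.$$

Put $\theta=k^{-2}$. If $u+\theta w_i\notin F$ for some $i$, take the first such $i$ and move along $w_i$ to the relative boundary of $F$. Then start again from this point, whose smallest face has lower dimension.

Otherwise $F$ contains the simplex with vertices $u,u+\theta w_1,\dots,u+\theta w_k$. Let $u'$ be its centroid. The simplex contains $u'+\theta\sum\alpha_iw_i$ whenever all $|\alpha_i|\le1/(k(k+1))$. Since $4k^4(k+1)\le8k^5$, the pair $(F,u')$ is deep.

At most one move is made in each dimension $k$, and it lies in $k^{-2}K$. Finally, $\sum k^{-2}<2$.

Q.E.D.

We now define a *step* from a deep pair $(F,u)$, with $k=\dim F\ge1$, for a functional $g\in P_F$. Put $t=1/5000$ and $h(n)=\max_{x\in F}n(x-u)$. Let $\nu$ solve

$$\min\{h(g-\nu)\mid \nu\in tK_F^\circ\},\tag{7}$$

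with ties broken lexicographically in a fixed basis. The solution exists because $u$ is in the relative interior of $F$, so that $h$ has bounded level sets.

The face $E$ on which $n=g-\nu$ attains its maximum over $F$ is the *outcome* of the step. Apply Lemma 1.2 to the lexicographically smallest point of $E\cap(u+t^{-1}K)$, and call the result $(F',u')$. Note that $(F',u')$ depends on $g$ only through $E$.

For the analysis, fix an integer $k_0\ge k$. Put $M=16k_0^8$ and $\omega(F)=[F]M^{\dim F}$.

**Lemma 1.3:**

(1) The step is well defined, $u'-u\in(t^{-1}+2)K$, and $g|F'\in tK_{F'}^\circ$.

(2) There are numbers $a(E)$, one for each possible outcome, with the following properties. If $F'=F'(E)$ is the face produced by $E$, then for every measurable $S\subseteq V_{F'}^*$,

$$\operatorname{vol}\{g\in P_F\mid\text{the outcome is }E,\ g|F'\in S\}\le a(E)\operatorname{vol}(S).\tag{8}$$

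Moreover,

$$\sum_Ea(E)\,\omega(F'(E))\le e\,\omega(F).\tag{9}$$

**Proof:**

(1) The support function of $K_F^\circ$ is the gauge $p(w)=\inf\{\lambda>0\mid w\in\lambda K_F\}$. By the minimax theorem, the value of (7) equals

$$\max_{x\in F}\ \{g(x-u)-t\,p(x-u)\}.$$

A maximizer $x^*$ forms a saddle point with $\nu$, so $x^*\in E$. Comparing with $x=u$ gives $t\,p(x^*-u)\le g(x^*-u)\le1$. Thus $E$ meets $u+t^{-1}K$, and Lemma 1.2 gives the bound on $u'-u$.

Since $n$ vanishes on $V_E$, we have $g|F'=\nu|F'$. The last claim follows from $K_{F'}\subseteq K_F$.

(2) We first show that $\nu$ is determined by $E$ and $\sigma=g|E$. Fix $x_E\in E$, and put

$$Y=\{\nu'\in tK_F^\circ\mid\nu'|E=\sigma\}.$$

This convex set contains $\nu$. The functionals whose set of maximizers on $F$ is exactly $E$ form an open subset of $E^\perp$. Hence, for $\nu'\in Y$ near $\nu$,

$$h(g-\nu')=g(x_E-u)-\nu'(x_E-u).$$

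So $\nu$ is a local lexicographic minimizer on $Y$ of the list of linear functions $(-\nu'(x_E-u),\nu'_1,\dots,\nu'_k)$. By convexity it is the global one. Neither $Y$ nor this list depends on $g$ except through $E$ and $\sigma$, which proves the claim.

Next, $0$ is feasible in (7), so $h(n)\le h(g)\le1$. By (6), $n\in8k^5P_F$. Therefore the functionals $g\in P_F$ with outcome $E$ and a given restriction $\sigma$ all lie in one translate of $8k^5(N_E\cap P_F)$. The volume of this set is $(8k^5)^{j(E)}\operatorname{vol}(N_E\cap P_F)$.

The restriction $\sigma$ lies in $P_E$. By Lemma 1.1(2), the set of $\sigma\in P_E$ with $\sigma|F'\in S$ has volume at most $2^{\dim E-\dim F'}\operatorname{vol}(S)$. By Fubini's theorem, (8) holds with

$$a(E)=2^{\dim E-\dim F'}(8k^5)^{j(E)}\operatorname{vol}(N_E\cap P_F).$$

Now $[F']\le[E]$, $M\ge2$ and $8k^5/M\le(2k^3)^{-1}$. So

$$a(E)\,\omega(F')\le M^k(2k^3)^{-j(E)}[E]\operatorname{vol}(N_E\cap P_F),$$

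and (9) follows from (4).

Q.E.D.

A *round* from a deep pair $(F,u)$ consists of two steps. Draw $g$ uniformly from $P_F$. Take a step with $g$, reaching $(F_1,u_1)$. Then take a step from there with $-g|F_1$, reaching $(F_2,u_2)$. Nothing is done once a vertex is reached.

Since $F_2\subseteq F_1$, Lemma 1.3(1) gives

$$g|F_2\in tZ_{F_2}.\tag{10}$$

Put $\Psi(F)=[F]\,\omega(F)$.

**Lemma 1.4:** If $1\le\dim F\le k_0$, then

$$\mathbb E\big[\Psi(F_2)\,\mathbf 1\{\dim F_2>k_0/2\}\big]\le e^{-k_0}\Psi(F).\tag{11}$$

**Proof:** Fix outcomes $E_1,E_2$ of the two steps for which $k_2=\dim F_2>k_0/2$. Let $a_1,a_2$ be their numbers from Lemma 1.3(2). The pair $(F_1,u_1)$ is determined by $E_1$.

If $g$ produces these outcomes, then by (10) its restriction $g|F_1$ lies in

$$S_1=\{\sigma\in P_{F_1}\mid -\sigma\text{ has outcome }E_2,\ \sigma|F_2\in tZ_{F_2}\}.$$

The sets $P_{F_1}$ and $Z_{F_2}$ are symmetric, so (8) for the second step gives $\operatorname{vol}(S_1)\le a_2t^{k_2}\operatorname{vol}(Z_{F_2})$. Now apply (8) to the first step with $S=S_1$, and use (3). The probability of the two outcomes is at most

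$$\frac{a_1a_2\,t^{k_2}\operatorname{vol}(Z_{F_2})}{\operatorname{vol}(P_F)}\le a_1a_2\,(2\pi t)^{k_0/2}(4/\pi)^{k_0}\frac{[F]}{[F_2]}.$$

Multiply by $\Psi(F_2)=[F_2]\,\omega(F_2)$. Sum over $E_2$ and then over $E_1$, using (9) each time. The left side of (11) is then at most

$$e^2\big((4/\pi)\sqrt{2\pi t}\big)^{k_0}\,\Psi(F).$$

Finally, $(4/\pi)\sqrt{2\pi t}<0.046<e^{-3}$.

Q.E.D.

**Theorem 1.5:** Let $Q$ be a 0-1 polytope, and let $K$ be a convex set containing $0$ that satisfies (V). Let $u$ lie in a face $F$ of dimension $k$. Put $\rho=\lceil C\log^2(k+2)\rceil$, or $\rho=\lceil C\log(k+2)\rceil$ if $F$ is a face of the unit cube.

(1) Some vertex $x$ of $F$ has $x-u\in\rho K$.

(2) Suppose that linear functions can be optimized over $Q$ in polynomial time, that $u$ is rational, and that $K$ is given by a rational linear system, possibly with auxiliary variables. Then a randomized polynomial-time algorithm finds such an $x$ with probability at least $1/2$. If (V) fails, the algorithm still stops in polynomial time, and either returns such an $x$ or reports failure.

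**Proof:** We begin with (2). Apply Lemma 1.2 to $u$, and then perform rounds with independent random choices. Each round changes the point by an element of $2(t^{-1}+2)K$. It therefore suffices to bound the number of rounds needed to reach a vertex.

Suppose that the current dimension is at most $k_0\ge1$. By Lemma 1.1(1), every face that can occur has $1\le\Psi\le(16k_0^{10})^{k_0}$. Iterating (11), the probability that the dimension still exceeds $k_0/2$ after $N=\lceil10\ln k_0+5\rceil$ rounds is at most

$$e^{-Nk_0}(16k_0^{10})^{k_0}\le e^{-2k_0}.$$

Use this for $k_0=k,\lfloor k/2\rfloor,\lfloor k/4\rfloor,\dots,1$. After $O(\log^2(k+2))$ rounds we are at a vertex, except with probability at most $\sum_{i\ge1}e^{-2i}<0.16$.

If the current face is a cube of dimension $l$, a union bound does better. The body $P_F$ is then a cross-polytope of volume $2^l/l!$. Its fibers over an $i$-dimensional coordinate subspace have volume at most $2^{l-i}/(l-i)!$. By (3), condition (10) holds for a given such subspace with probability at most $\binom li(\pi t)^i$. Hence one round fails to halve the dimension with probability at most

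$$\sum_{i>l/2}\binom li^2(\pi t)^i\le(4\sqrt{\pi t})^l<(0.11)^l.$$

So $O(\log(k+2))$ rounds suffice, except with probability less than $0.13$.

We turn to the running time. Faces are stored as affine hulls in reduced echelon form, and all linear programs are solved lexicographically. This ensures that $(F',u')$ depends on $g$ only through $E$. By the equivalence of optimization and separation [12], these affine hulls and linear programs, including (7), are computable in polynomial time. Each new point is the image of the previous one under an affine map whose encoding length is polynomial in the original input. There are polynomially many such maps, so all points have polynomial length.

The functional $g$ enters the two programs (7) only through their right-hand sides. Thus the outcomes of a round are constant on the cells of an arrangement of hyperplanes of polynomial encoding length, among which we include the facets of $P_F$. There are at most $2^{\mathrm{poly}}$ such hyperplanes. In $k$ coordinates that parametrize $V_F$, the body $P_F$ contains the unit $\ell_1$-ball. So for a suitable polynomial $q$, a uniform point of $P_F$ is within $2^{-q}$ of one of these hyperplanes only with negligible probability.

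A random-walk sampler [9] gives a rational point that can be coupled to lie within $2^{-q}$ of a uniform one, except with any prescribed inverse-polynomial probability. Using it changes the total failure probability by less than $0.1$.

If (V) fails, we report failure when $K_F\cap D_F$ does not span $V_F$ in Lemma 1.2, or when the allotted rounds do not reach a vertex. The bounds on the moves do not otherwise use (V). This proves (2).

To prove (1), choose for each face $E$ of positive dimension a rational polytope in $K_E$ that contains $0$ and has volume at least $\operatorname{vol}(E)/2$. Twice the convex hull of these polytopes is a rational polytope $K'\subseteq2K$ that satisfies (V). The argument above, applied to $K'$, gives the conclusion for every rational $u\in F$. The points of $F$ that can be rounded within a given multiple of $K'$ form a closed set, so the conclusion holds on all of $F$. The factor $2$ is absorbed in $C$.

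Q.E.D.

## Section 2: Attaining the Gap

Hypothesis (V) is necessary for rounding. It even follows from a weaker property, in which the integer point may lie outside $Q$.

**Lemma 2.1:** Let $Q$ be a 0-1 polytope. Suppose that, for every face $F$ and every $u\in F$, the set $u+K$ contains an integer point of the affine hull of $F$. Then (V) holds.

**Proof:** Fix a vertex $v$ of $F$. The hypothesis gives $v-F\subseteq K_F+\Lambda_F$. The set $v-\operatorname{relint}F$ maps injectively into the torus $V_F/\Lambda_F$, as in Lemma 1.1(1). So the image of $K_F$ in the torus has volume at least $\operatorname{vol}(F)$.

Q.E.D.

The cost of changing the integer variables by $w$, and restoring the equations with the continuous ones, is

$$\gamma(w)=cw+\min\{dy\mid By=-Aw,\ y\ge0\}.\tag{12}$$

This function is positively homogeneous and subadditive. It may be negative or $+\infty$. Put $K_\delta=\{w\mid\gamma(w)\le\delta\}$ for $\delta>0$, and $K_\infty=\{w\mid\gamma(w)<\infty\}$. These are polyhedra containing $0$, and $\lambda K_\delta=K_{\lambda\delta}$ for $\lambda>0$.

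If $Au+By^0=b$, $y^0\ge0$ and $x-u\in K_\delta$, then adding a minimizer in (12) to $y^0$ gives $y\ge0$ with

$$Ax+By=b,\qquad cx+dy\le cu+dy^0+\delta.\tag{13}$$

**Theorem 2.2:** Suppose that $\delta^*<\infty$. Given the data and a rational $b\in\Gamma$ with $L(b)<\infty$, a randomized polynomial-time algorithm finds, with probability at least $1/2$, a feasible solution of (MIP) with

$$cx+dy\le L(b)+C\,\delta^*\log^2(m+2).\tag{14}$$

If $B$ has rank $m$, then $\log^2$ may be replaced by $\log$. The algorithm is not given $\delta^*$. Its vector $x$ arises from a basic optimum of (LP) by rounding each coordinate up or down.

**Proof:** Let $(x^0,y^0)$ be a basic optimum of (LP). Put $W=\{w\mid Aw\in B\mathbb R^s\}$ and

$$Q=\{x\in x^0+W\mid\lfloor x^0\rfloor\le x\le\lceil x^0\rceil\}.$$

Then $\dim Q\le m$. If $B$ has rank $m$, then $Q$ is a cube.

Let $\delta>\delta^*$, let $F$ be a face of $Q$, and let $u\in F$. Put $f=u-\lfloor u\rfloor$, and let $T$ be the support of $f$. We have $Au\in b+B\mathbb R^s\subseteq\Gamma$, so $Af\in\Gamma$. Also $L_T(Af)\le cf$. By (1), there are an integer vector $x'$ supported on $T$ and a vector $y'\ge0$ with

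$$Ax'+By'=Af,\qquad cx'+dy'\le cf+\delta.$$

Thus $w=x'-f$ lies in $K_\delta\cap W$, and $u+w$ is integral. Since $w$ is supported on the fractional coordinates of $u$, small moves from $u$ along $\pm w$ stay in $Q$. Hence $w\in V_F$.

When $F$ is a vertex, this shows that the vertex is integral. So $Q-\lfloor x^0\rfloor$ is a 0-1 polytope. By Lemma 2.1, (V) holds for $K_\delta$ whenever $\delta>\delta^*$, including $\delta=\infty$.

It remains to search for $\delta$. Each call to Theorem 1.5(2) is made at the point $x^0$ with $k=\dim Q$, and is repeated so that its failure probability under (V) is exponentially small. After each success, we optimize $y$ for the vector $x$ found.

A call with $K_\infty$ gives a feasible solution. Let $\xi$ be the excess of its value over $L(b)$. While $\xi>0$, make a call with $\delta=\xi/(2\rho)$. By (13), a success at least halves $\xi$. Every possible value of $\xi$ is a rational of polynomial length, so there are polynomially many calls.

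We stop at $\xi=0$ or at the first failure. In the latter case, with high probability $\xi/(2\rho)\le\delta^*$, which gives (14).

Q.E.D.

Thus, at the price of the factor in (14), the proximity theorem [4, Theorem 1.2] can be given a constructive form in which each integer variable moves by less than one.

The proof shows that $\delta^*<\infty$ restricts any equations in the integer variables alone, since they must cut out integral polytopes from unit cubes. The next result allows any tractable system of 0-1 constraints, and keeps that system fixed as $b$ varies.

Let $X\subseteq\{0,1\}^r$ be nonempty, and put $Q=\operatorname{conv}X$. For a face $F$ of $Q$, define

$$G^F(b)=\min\{cx+dy\mid Ax+By=b,\ y\ge0,\ x\in X\cap F\}.$$

Define $L^F(b)$ in the same way, with $x\in F$. Then $L^Q(b)$ is the Lagrangean bound obtained by dualizing $Ax+By=b$. Put

$$\delta_X=\sup\{G^F(b)-L^F(b)\mid F\text{ a face of }Q,\ b\in\mathbb R^m,\ L^F(b)<\infty\}.$$

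Here the condition $G(0)=0$ of (SA) can be weakened to $\gamma(0)=0$.

**Theorem 2.3:** Suppose that $\delta_X<\infty$, and that linear functions can be optimized over $X$ in polynomial time. Given a rational $b$ with $L^Q(b)<\infty$, a randomized polynomial-time algorithm finds, with probability at least $1/2$, vectors $x\in X$ and $y\ge0$ with $Ax+By=b$ and

$$cx+dy\le L^Q(b)+C\,\delta_X\log^2(m+2).$$

**Proof:** For $u\in F$ we have $L^F(Au)\le cu$. Hence some $x\in X\cap F$ has $\gamma(x-u)\le\delta_X$. By Lemma 2.1, (V) holds for $K_\delta$ whenever $\delta>\delta_X$.

Compute a vertex optimum $(x^0,y^0)$ for $L^Q(b)$, using [12]. The smallest face of $Q$ containing $x^0$ has dimension at most $m$. Otherwise one could move within it in both directions along the kernel of $A$. Now search for $\delta$ as in Theorem 2.2.

Q.E.D.

In the next statement, a zero volume in a denominator gives $+\infty$, an infinite one gives $0$, and an empty maximum is $0$.

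**Corollary 2.4:**

(1) If

$$v=\max_{\dim F\ge1}\left(\frac{\operatorname{vol}(F)}{\operatorname{vol}(K_1\cap V_F)}\right)^{1/\dim F},$$

with the maximum over faces of $\operatorname{conv}X$, then $v\le\delta_X\le C\,v\log^2(m+2)$.

(2) If $B$ has rank $m$ and

$$v=\max_{T\ne\emptyset}\left(\frac1{\operatorname{vol}(K_1\cap\mathbb R^T)}\right)^{1/|T|},$$

then $v\le\delta^*\le C\,v\log(m+2)$.

**Proof:** For $0<\delta<\infty$, the set $K_\delta=\delta K_1$ satisfies (V) exactly when $\delta\ge v$. In (2), the polytope is $[0,1]^r$.

The lower bounds follow from the verifications of (V) in Theorems 2.3 and 2.2. For the upper bounds, take a vertex optimum for any of the relaxations $L^F(b)$ or $L_T(b)$. Apply Theorem 1.5(1) on a face of dimension at most $m$ containing it, and then use (13).

Q.E.D.

For pure-integer programs with inequalities, it is natural to assume a gap bound only at integer right-hand sides. Theorem 1.5 then applies at the price of a small violation of the constraints. The violation does not depend on the size of the entries of $A$.

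**Corollary 2.5:** Consider $\min\{cx\mid Ax\ge b,\ x\ge0,\ x\text{ integer}\}$, where $A$ is integral with $m$ rows and the relaxation is never unbounded. Let a rational $\delta\ge0$ be given. Suppose that for every subset of the columns and every integer $b$ at which the relaxation is feasible, the integer program is feasible with gap at most $\delta$.

Then, for any integer $b$ with feasible relaxation, a randomized polynomial-time algorithm finds with probability at least $1/2$ an integer $x\ge0$ with

$$Ax\ge b-C\log(m+2)\,\mathbf 1,\qquad cx\le L(b)+C\,\delta\log(m+2).$$

**Proof:** Put $K=\{w\mid Aw\ge-\mathbf 1,\ cw\le\delta\}$. Let $f\in[0,1)^r$ have support $T$. The hypothesis, at the right-hand side $\lfloor Af\rfloor$, gives an integer $x'$ supported on $T$ with $x'-f\in K$. Applying this to fractional parts, Lemma 2.1 shows that (V) holds on the unit cube. Now use Theorem 1.5(2) on the fractional part of a basic optimum, which has at most $m$ nonzero coordinates.

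Q.E.D.

We finish with two limits on these results. For norms, hereditary discrepancy can be approximated within a polylogarithmic factor in polynomial time [8]. The nonsymmetric case behaves differently.

**Example:** Let $H$ be a graph on $\{1,\dots,r\}$, with neighborhoods $N(i)$ and independence number $\alpha$. Minimize $\sum_i(y_i+z_i)$ subject to

$$x_i-\sum_{j\in N(i)}x_j-y_i+y_i'=b_i,\qquad -x_i-z_i+z_i'=b_i'\qquad(i=1,\dots,r),$$

with all variables nonnegative and $x$ integer. The recourse is complete, and

$$\gamma(w)=\sum_i\Big(w_i-\sum_{j\in N(i)}w_j\Big)^++\sum_i(-w_i)^+.$$

Rounding all coordinates up gives $w\in[0,1]^r$. The indices with a positive term in the first sum then form an independent set, and each such term is at most one. Hence $\delta^*\le\alpha$.

Conversely, let $T$ be a maximum independent set, and take the right-hand side $A(\frac12\mathbf 1_T)$. The relaxation has value $0$, while each $i\in T$ contributes $|x_i-\frac12|\ge\frac12$ to the cost of any integer solution supported on $T$. So

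$$\alpha/2\le\delta^*\le\alpha.\tag{15}$$

For the complete graph, $\delta^*\le1$. Yet any norm that dominates $\gamma$ is at least $r/4$ on every rounding error of the point $\frac12\mathbf 1$, because $\gamma(w)+\gamma(-w)\ge\sum_i|w_i|$. Theorem 2.2 therefore cannot be obtained by replacing $\gamma$ with a larger norm.

**Proposition 2.6:** For every $\epsilon>0$, it is NP-hard to approximate $\delta^*$ within a factor $r^{1-\epsilon}$, even with complete recourse and all entries of $A,B,c,d$ in $\{0,\pm1\}$.

**Proof:** It is NP-hard to approximate $\alpha$ within $r^{1-\epsilon/2}$ [20]. Apply (15).

Q.E.D.

The second limit concerns the deletion of columns in (1). Take $A=[R,-R]$ with $R$ nonsingular, $B=[I,-I]$, $c=0$ and $d=\mathbf 1$. Then $L=0$, and $G(b)$ is the $\ell_1$-distance from $b$ to the lattice $R\mathbb Z^m$. The supremum in [4, Corollary 1.3] is the covering radius of this lattice.

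Attaining that supremum within a polynomial factor is the guaranteed distance decoding problem, whose hardness is a standard assumption in lattice cryptography [15]. Under that assumption, Theorem 2.2 fails if $\delta^*$ is replaced by the gap bound for the full set of columns alone.

We do not know whether $\log^2$ can be replaced by $\log$ in the general case of Theorem 1.5.

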